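# Hidden Tail Indices and Minimax Rates for Conditional Extreme Quantile Treatment Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Cai, Wang, Shi and Tang (2026) estimate conditional extreme quantile treatment effects (CEQTEs) in a linear quantile model on a cube of confounders. They build on the claim that each potential outcome has the same extreme value index (EVI) at every confounder value. We show that this can fail on faces of the cube, and we describe all EVI functions that the model permits. With continuous confounders, no sampled unit has one of the smaller indices. We determine how accurately these hidden indices can nevertheless be estimated.

We assume fixed dimension, a design comparable to a product measure, and quantile coefficients that are power functions up to a remainder of known order $\rho$. We obtain matching lower and upper bounds at every point of the cube, for the EVI and, over a stated range of extreme levels, for the CEQTE. Under overlap and a density bounded above and below, the EVI rate is $n^{-\rho/(2\rho+1+g_{(1)}+g_{(2)})}$ times an explicit logarithmic factor. Here $g_{(1)}$ and $g_{(2)}$ are the two largest amounts by which the indices of the slopes exceed the target index. In a randomized example, the marginal Hill estimator of Wang et al. converges to the wrong boundary index, and for a range of admissible thresholds their conditional Hill estimator diverges with a random sign.

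*Keywords:* Arcsine law; Extreme value index; Lower bound; Weighted quantile regression

## 1 Introduction

An intervention can make very large outcomes more likely for most of a population and less likely for a baseline group. Detecting this requires extrapolating the outcome distribution at a given confounder profile. Such profiles often lie on the boundary of the confounder space, as with zero prior exposure or either value of a binary characteristic. All eighteen profiles in the wage analysis of Wang et al. (2026) are boundary points, because one of their regressors is binary.

Linear quantile regression is a standard basis for this extrapolation. Chernozhukov (2005) developed its tail asymptotics under tail equivalence across covariate values, and Wang, Li and He (2012) combined it with extreme value extrapolation. Wang and Li (2013) discussed the link between linear quantiles and a constant EVI. The high-dimensional methods of Tang, Wang and Li (2024) and Chen and Zhou (2026) also use a common index, and Yang (2026) studies a test of that hypothesis. Wang and Tsai (2009) and Daouia, Gardes and Girard (2013) let the index vary continuously. In causal inference, Zhang (2018) and Deuber et al. (2024) treated marginal extreme quantile effects. Wang et al. (2026) moved to conditional effects. Their Proposition 1 derives a common EVI from linearity, which motivates a conditional Hill estimator (HC) and a marginal one (HM).

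The limits of tail estimation are well understood without covariates. Hall and Welsh (1984) found the optimal rate $n^{-\rho/(2\rho+1)}$ for the EVI, Drees (2001) gave asymptotic minimax risk bounds, and Novak (2014) gave lower bounds for extreme quantiles. In those problems the observations have the index that is being estimated. In ours, the index may be discontinuous, and almost surely no observation shares its value at the target.

This paper determines how far the common-index approach extends and what is achievable without it. We first show that linearity forces a constant EVI in the open cube but allows up to $d$ values on the closed cube, where $d$ counts the intercept. We then find the minimax rates, for fixed $d$, designs comparable to a product measure, and Hall–Welsh expansions of the coefficients. Under overlap and a density bounded above and below, a hidden index is polynomially harder to estimate than an ordinary one. However, only the two heaviest slopes affect the exponent, whatever the dimension. An estimator that extrapolates each coefficient separately attains these rates. It uses the constants of the model class, but not the indices, the design or the propensity score. Finally, we exhibit a simple model in which both HC and HM fail.

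Section 2 gives the model and the estimator. Section 3 states the minimax results, and Section 4 analyzes HC and HM. Section 5 lists open questions. All proofs are in the Supplementary Materials that follow.

## 2 Model and Estimation

We observe independent copies $(Y_s,\mathbf X_s,T_s)$, $s\le n$, of an outcome, a confounder vector and a binary treatment. The vector $\mathbf X=(X_0,\dots,X_{d-1})^\top$ takes values in $D=\{1\}\times[0,1]^{d-1}$. The dimension $d$ and the law of $(\mathbf X,T)$ are fixed. Let $Q_j(\cdot\mid\mathbf x)$ be the conditional quantile function of the potential outcome $Y(j)$. The CEQTE is
$$\Delta(p_n\mid\mathbf x)=Q_1(p_n\mid\mathbf x)-Q_0(p_n\mid\mathbf x).$$
Put $q_n=1-p_n$ and $\lambda_n=\log(1/q_n)$. Write $\mathbf o=(1,0,\dots,0)^\top$ for the baseline corner and $\mathbf e_\ell$ for the $\ell$th coordinate vector.

**Assumption 1.**

(i) $Y=Y(T)$, and $\{Y(0),Y(1)\}$ is independent of $T$ given $\mathbf X$.

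(ii) For $j=0,1$, the measure $\mu_j=P(\mathbf X\in\cdot\,,T=j)$ lies between two positive multiples of a product measure $\nu_j=\bigotimes_{m=1}^{d-1}\nu_{j,m}$. Each $\nu_{j,m}$ is a nondegenerate probability law on $[0,1]$.

Under overlap, part (ii) covers every density bounded above and below, as well as arbitrary independent discrete or continuous confounders. It also allows propensities that vanish on a face.

### 2.1 The conditional EVI under linearity

**Assumption 2.** There is $u_0\in(0,1)$ such that $Q_j(1-u\mid\mathbf x)=\mathbf x^\top\boldsymbol\beta_j(1-u)$ for all $u\le u_0$ and $\mathbf x\in D$. For each $\mathbf x\in D$, this function is regularly varying in $1/u$ with an index $\gamma_j(\mathbf x)>0$.

**Proposition 1.** *Under Assumption 2, fix $j$. After replacing $x_\ell$ by $1-x_\ell$ for suitable $\ell$, there are numbers $0<\xi_{j,0}\le\xi_{j,\ell}$, $1\le\ell<d$, such that*
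$$\gamma_j(\mathbf x)=\max\{\xi_{j,\ell}:0\le\ell<d,\ x_\ell>0\}.\tag{1}$$
*Conversely, every function of the form (1) arises from a model in which all ratios of coefficients have limits in $[0,\infty]$.*

**Remark 1.** The outcome $U^{-1/5}+X_1U^{-1/2}$, with $U$ uniform, satisfies the hypotheses of Proposition 1 of Wang et al. (2026). Its EVI is $1/5$ at $x_1=0$ and $1/2$ elsewhere, so that proposition is false on the boundary. If $X_1$ is binary, it fails on an entire stratum. This does not contradict their Theorems 2 and 3, whose Assumption 4 takes the intercept to be a dominant coefficient. That choice is presented as a normalization, but it is a real restriction.

To obtain rates we impose an expansion on each coefficient, in coordinates where $\mathbf o$ has the smallest index.

**Assumption 3.** For given $\rho>0$ and $K>1$, and all $j$, $\ell$ and $u\le u_0$,
$$\big|u^{\xi_{j,\ell}}\beta_{j,\ell}(1-u)-c_{j,\ell}\big|\le Ku^{\rho}.$$
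Here $K^{-1}\le\xi_{j,0}\le\xi_{j,\ell}\le K$ and $0\le c_{j,\ell}\le K$. Moreover, $c_{j,\ell}\ge K^{-1}$ whenever $\ell=0$ or $\xi_{j,\ell}>\xi_{j,0}$.

Let $\mathcal P$ be the class of laws that have the given design and satisfy Assumptions 1–3. Formula (1) holds throughout $\mathcal P$. No differentiability is required, and slopes may vanish. For suitable $\rho$ and $K$, each simulation model of Wang et al. satisfies these assumptions.

### 2.2 Extrapolating each coefficient separately

A unit is informative about a coefficient to the extent that the coefficient contributes to that unit's conditional quantile. This leads to
$$J_j(u;\gamma)=\int\Big\{1+\sum_{m\ge1}x_m\,u^{-(\xi_{j,m}-\gamma)_+}\Big\}^{-2}\mu_j(d\mathbf x).\tag{2}$$
Define $u_{n,j}(\gamma)$ and $\epsilon_{n,j}(\gamma)$ by
$$n\,u^{1+2\rho}J_j(u;\gamma)=1\ \text{ at }u=u_{n,j}(\gamma),\qquad \epsilon_{n,j}(\gamma)=u_{n,j}(\gamma)^{\rho}.\tag{3}$$

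Let $L_u(e)=e_+-ue$ be the check loss at level $1-u$. Given scales $\mathbf h\in(0,\infty)^d$, a positive function $w$ and a bound $B$, consider
$$\widehat{\mathbf b}(u)\in\mathop{\arg\min}_{|b_m|\le Bh_m\ \forall m}\ \sum_{s:\,T_s=j}\frac{L_u(Y_s-\mathbf X_s^\top\mathbf b)}{w(\mathbf X_s)}.\tag{4}$$
Weighting by an inverse scale is classical (Koenker and Zhao, 1994). Here the scale varies over the cube by a power of $n$, so the weights affect the rate. For each arm, with $j$ suppressed, split the sample into halves and proceed as follows.

1. **Pilot indices.** Put $v_*=n^{-1/(4K+2)}$ and draw $u_*$ uniformly from $[v_*,2v_*]$. On the first half, compute (4) at $u_*$ with $h_m=v_*^{-K}$, $w\equiv dv_*^{-K}$ and $B=2K$. Define $\tilde\xi_0$ and $\tilde\xi_\ell$ by $u_*^{-\tilde\xi_0}=\hat b_0$ and $u_*^{-\tilde\xi_\ell}=\hat b_0+\hat b_\ell$.

2. **One level per coefficient.** Let $\tilde u_\ell$ solve (3) with $\gamma=\tilde\xi_\ell$, using the pilot indices and the first-half empirical version of $\mu_j$.

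3. **Weighted fits.** For each $\ell$, draw $u_\ell$ uniformly from $[\tilde u_\ell,2\tilde u_\ell]$. On the second half, compute (4) at $u_\ell$ and $u_\ell/2$. Use $h_m=\tilde u_\ell^{-\tilde\xi_m}$, $w(\mathbf x)=\mathbf h^\top\mathbf x$ and $B=2^{K+1}KK_1$, where $K_1=(3K)^{4K+3}$. Keep the $\ell$th coordinates.

4. **Extrapolation.** If both retained values exceed $h_\ell/B$, set $\hat\xi_\ell=\log_2\{\hat b_\ell(u_\ell/2)/\hat b_\ell(u_\ell)\}$. Otherwise, for $\ell\ge1$, set $\hat\xi_\ell=\hat\xi_0$. Following Weissman (1978), put $\hat\beta_\ell(p_n)=\hat b_\ell(u_\ell)(u_\ell/q_n)^{\hat\xi_\ell}$.

The final estimators are
$$\hat\gamma_j(\mathbf x)=\max_{\ell:\,x_\ell>0}\hat\xi_{j,\ell},\qquad \widehat\Delta(p_n\mid\mathbf x)=\mathbf x^\top\{\widehat{\boldsymbol\beta}_1(p_n)-\widehat{\boldsymbol\beta}_0(p_n)\}.\tag{5}$$
They are set to zero if a step is undefined. The random choice of levels replaces a smoothness assumption on the quantile functions.

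## 3 Large Sample Properties

For the CEQTE we consider levels satisfying
$$nq_n=O(1),\qquad \lambda_n\,\epsilon_{n,j}(\xi_{j,0})\le1\quad(j=0,1).\tag{6}$$
The second condition holds for large $n$ whenever $q_n$ is at least a fixed negative power of $n$. Define
$$r_n(\mathbf x)=\lambda_n\sum_{j=0}^1\sum_{\ell=0}^{d-1}x_\ell\,q_n^{-\xi_{j,\ell}}\,\epsilon_{n,j}(\xi_{j,\ell}).\tag{7}$$

### 3.1 A lower bound for all estimators

Fix indices with $K^{-1}<\xi_{j,0}\le\xi_{j,\ell}<K$, and evaluate the rates (3) and (7) at these indices. Let $\mathcal P(t)$ consist of the laws in $\mathcal P$ whose indices are within $t$ of them.

**Theorem 1.** *There is $c>0$ such that the following hold for all large $n$ and every $\mathbf x\in D$. The infima are over all estimators, including randomized ones that know the law of $(\mathbf X,T)$.*

*(a) For $j=0,1$,*
$$\inf_{\tilde\gamma}\sup_{P\in\mathcal P(1/\log n)}P\big\{|\tilde\gamma-\gamma_j(\mathbf x)|\ge c\,\epsilon_{n,j}(\gamma_j(\mathbf x))\big\}\ge\tfrac14 .$$

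*(b) Under (6),*
$$\inf_{\widetilde\Delta}\sup_{P\in\mathcal P(1/\lambda_n)}P\big\{|\widetilde\Delta-\Delta(p_n\mid\mathbf x)|\ge c\,r_n(\mathbf x)\big\}\ge\tfrac14 .$$

**Remark 2.** The proof changes a single coefficient in a single arm, so knowing all other coefficients would not help. The point $\mathbf x$ may depend on $n$. If $x_m\le q_n^{\xi_{j,m}-\xi_{j,0}}$ for all $m\ge1$, the intercept carries a nonvanishing share of $Q_j(p_n\mid\mathbf x)$. The slower rate therefore also applies in a layer of interior points, where the EVI is the common one.

### 3.2 Attainment and explicit rates

**Theorem 2.** *Uniformly over $P\in\mathcal P$, with the rates evaluated at the indices of $P$, the estimators (5) satisfy*
$$\sup_{\mathbf x\in D}\frac{|\hat\gamma_j(\mathbf x)-\gamma_j(\mathbf x)|}{\epsilon_{n,j}(\gamma_j(\mathbf x))}=O_P(1).$$
*Uniformly over those $P\in\mathcal P$ for which (6) holds,*
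$$\sup_{\mathbf x\in D}\frac{|\widehat\Delta(p_n\mid\mathbf x)-\Delta(p_n\mid\mathbf x)|}{r_n(\mathbf x)}=O_P(1).$$

The rates vary by bounded factors over the neighborhoods in Theorem 1. Hence the two theorems match up to constants.

**Corollary 1.** *Fix the indices and $\gamma>0$. Suppose that $\nu_{j,m}([0,t])\asymp t^{a_m}$ on $(0,1]$, with $a_m\ge0$. Put $g_m=(\xi_{j,m}-\gamma)_+$ and*
$$\kappa=\min_{s\ge0}\Big\{2s+\sum_{m\ge1}a_m(g_m-s)_+\Big\}.$$
*Let $\chi=1$ if the minimizer is not unique, and $\chi=0$ otherwise. Then*
$$\epsilon_{n,j}(\gamma)\asymp\{n(\log n)^{\chi}\}^{-\rho/(2\rho+1+\kappa)}.$$
*In particular, if $\mu_j$ has a density bounded above and below, then*
$$\kappa=g_{(1)}+g_{(2)},\qquad \chi=\mathbb I\{g_{(2)}>g_{(3)}\},$$
*where $g_{(1)}\ge g_{(2)}\ge\cdots$ are the ordered gaps, padded with zeros.*

For example, take such a density, and suppose that each slope has index either $\xi_{j,0}$ or $\xi_{j,0}+g$.

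| Number of heavier slopes | Minimax rate for $\gamma_j(\mathbf o)$ |
|---|---|
| 0 | $n^{-\rho/(2\rho+1)}$ |
| 1 | $n^{-\rho/(2\rho+1+g)}$ |
| 2 | $(n\log n)^{-\rho/(2\rho+1+2g)}$ |
| 3 or more | $n^{-\rho/(2\rho+1+2g)}$ |

**Remark 3.** The fraction of units whose $(1-u)$-quantile is comparable to that at $\mathbf o$ is of order $u^{\sum a_mg_m}$. This suggests a curse of dimensionality, but $\kappa$ never exceeds $2\max_mg_m$. In the last row of the table, the information comes from ordinary interior units, although the intercept is a vanishing part of each of their quantiles.

**Remark 4.** When the EVI is constant, all gaps vanish and (5) attains the Hall–Welsh rate. Thus assuming a common index gains nothing in rate when the assumption is true. A binary confounder has $a_m=0$, so its gap also costs nothing in rate, even though it invalidates the common index.

## 4 The Two Hill-Type Estimators in an Example

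Let $X_1$ and $U$ be uniform on $(0,1)$, let $T$ be Bernoulli$(1/2)$, and let the three be independent. Set
$$Y(1)=U^{-\xi_0}+X_1U^{-\xi_1},\qquad Y(0)=(1+X_1)U^{-\zeta},\qquad 0<\xi_0<\zeta<\xi_1<1,\tag{8}$$
and write $g=\xi_1-\xi_0$. At $\mathbf o$, both outcomes are exactly Pareto and $\Delta(p_n\mid\mathbf o)<0$.

We give the estimators of Wang et al. (2026) the true propensity score. Let $\hat A_i$ be the intercept of the ordinary quantile regression at level $1-i/n$ in the treated arm. Let $\widetilde Q_j$ be the empirical $(1-k_n/n)$-quantile in arm $j$. Their estimators are then
$$\hat\gamma_1^{\rm HC}(\mathbf o)=\frac1{C_n}\sum_{i=m_n}^{k_n}\log\frac{\hat A_i}{\hat A_{k_n}},\qquad \hat\gamma_j^{\rm HM}=\frac2{k_n}\sum_{s:\,T_s=j}\log_+\frac{Y_s}{\widetilde Q_j},$$
where $m_n/k_n\to0$, $m_n/\sqrt{k_n}\to\infty$ and $C_n\sim k_n$. The estimator $\widehat\Delta^{\rm HM}(p_n\mid\mathbf o)$ multiplies each arm's intercept at level $1-k_n/n$ by $\{k_n/(nq_n)\}^{\hat\gamma_j^{\rm HM}}$ and takes the difference.

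**Theorem 3.** *Consider model (8).*

*(a) Whenever $k_n\to\infty$ and $k_n/n\to0$, we have $\hat\gamma_1^{\rm HM}\to\xi_1\ne\gamma_1(\mathbf o)$ in probability. Moreover, $\hat\gamma_1^{\rm HM}-\xi_1$ is not $o_P(n^{-g/(2g+1)})$.*

*For (b) and (c), let $k_n=n^{\vartheta+o(1)}$ with $0<\vartheta<2g/(2g+1)$, and put $\sigma=g(1-\vartheta)-\vartheta/2>0$.*

*(b) With $W$ a standard Brownian motion,*
$$\frac{\hat\gamma_1^{\rm HC}(\mathbf o)}{\log n}\ \xrightarrow{D}\ \frac{\sigma}{1-\xi_0}\Big[\int_0^1\mathbb I\{W(t)>0\}\,dt-\mathbb I\{W(1)>0\}\Big].$$
*Hence $|\hat\gamma_1^{\rm HC}(\mathbf o)|\to\infty$ in probability, and each sign has limiting probability $1/2$.*

*(c) If $q_n\le n^{-\omega}$ for some $\omega>\xi_1/(\xi_1-\zeta)$, then $\widehat\Delta^{\rm HM}(p_n\mid\mathbf o)/\Delta(p_n\mid\mathbf o)\to-\infty$ in probability.*

**Remark 5.** The integral in (b) has Lévy's arcsine law. It appears because the fitted intercept is too large or too small by a power of $n$, according to the sign of one contrast of the tail quantile score process. The range of $\vartheta$ is a natural one: it makes the bias of HM as an estimator of $\xi_1$ negligible relative to its standard deviation.

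**Remark 6.** Model (8) satisfies Assumption 3 for every $\rho$, with suitable $K$. For $\rho>g$, the estimator (5) is therefore polynomially faster than HM even at interior points, whatever intermediate sequence $k_n$ is used for HM.

## 5 Discussion

Linearity does not equalize tail indices on the boundary of the confounder space, but it does make them estimable from interior observations. Within $\mathcal P$, formulas (3) and (7) give the exact order of the unavoidable error.

Several questions remain open. Our estimator uses $\rho$, $K$ and the orientation of the cube. Its constants were chosen for the proof, and we have not studied its finite-sample behavior. We have not derived sharp constants or confidence intervals. Finally, when the design is not comparable to a product measure, Lemma 1 below may fail and the rates may differ.

## Supplementary Materials

We fix an arm and suppress $j$. Constants $c$ and $C$ may depend on $d$, $\rho$, $K$, $u_0$ and the design, and in S5 on the parameters of (8). By unconfoundedness we may write $Y_s(j)=Q(1-U_s\mid\mathbf X_s)$, with $U_s$ uniform and independent of $(\mathbf X_s,T_s)$.

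### S1 Proof of Proposition 1

Regular variation gives $\gamma(\mathbf x)=\lim_{u\to0}\log Q(1-u\mid\mathbf x)/\log(1/u)$. Reflect coordinates so that $\mathbf o$ has the smallest index among the vertices. Put $\xi_0=\gamma(\mathbf o)$ and $\xi_\ell=\gamma(\mathbf o+\mathbf e_\ell)$. By linearity,
$$Q(\cdot\mid\mathbf x)=Q(\cdot\mid\mathbf o)+\sum_{\ell\ge1}x_\ell\{Q(\cdot\mid\mathbf o+\mathbf e_\ell)-Q(\cdot\mid\mathbf o)\}.$$
Let $\xi^*$ be the right side of (1). If $\xi^*>\xi_0$, the terms of index $\xi^*$ are eventually positive and dominate the rest, so $\gamma(\mathbf x)=\xi^*$. If $\xi^*=\xi_0$, the display gives $\gamma(\mathbf x)\le\xi_0$. The reverse inequality holds because $Q(\cdot\mid\mathbf x)$ is a convex combination of the vertex quantiles. For the converse, take $\beta_\ell(1-u)=u^{-\xi_\ell}$. ∎

### S2 Properties of the rate and proof of Corollary 1

The function $J(\cdot\,;\gamma)$ is continuous and nondecreasing. It satisfies $J(u/2;\gamma)\ge4^{-K}J(u;\gamma)$ and $cu^{2K}\le J(u;\gamma)\le1$. So for large $n$, equation (3) has a unique root, and
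$$n^{-1/(2\rho+1)}\le u_n(\gamma)\le Cn^{-1/(2\rho+1+2K)}.\tag{9}$$

We will use the following *stability property*. If a continuous nondecreasing function $\tilde J$ is comparable to $J$ at the single point $u_n(\gamma)$, then the root of $nu^{1+2\rho}\tilde J(u)=1$ is comparable to $u_n(\gamma)$. This follows at once from monotonicity. In particular, moving $\gamma$ and the indices by $O(1/\log n)$ changes $\epsilon_n(\gamma)$ by a bounded factor. Note also that $\epsilon_n(\gamma)$ is nonincreasing in $\gamma$.

For the corollary, put $R=\max(1,\max_mX_mu^{-g_m})$, and let $\psi(s)$ be the function minimized in the definition of $\kappa$. Substituting $y=u^{-s}$ gives
$$J(u;\gamma)\asymp E_\nu R^{-2}=\int_1^\infty2y^{-3}\,\nu(R\le y)\,dy\asymp\log(1/u)\int_0^\infty u^{\psi(s)}\,ds .$$
The function $\psi$ is convex and piecewise linear, and it tends to infinity. As $u\to0$, the last integral is therefore of order $u^\kappa$ if $\psi$ has a flat piece, and of order $u^\kappa/\log(1/u)$ otherwise. Thus $J(u;\gamma)\asymp u^\kappa\{\log(1/u)\}^\chi$, and solving (3) gives the rate.

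If all $a_m=1$, the slope of $\psi$ is $2-\#\{m:g_m>s\}$, which vanishes exactly between $g_{(3)}$ and $g_{(2)}$. The minimum is $\psi(g_{(2)})=g_{(1)}+g_{(2)}$. ∎

### S3 Proof of Theorem 1

We apply the device of Hall and Welsh (1984), a change of index beyond a high threshold, to one coefficient.

*The two laws.* Under $P_0$, let $\beta_m(1-u)=u^{-\xi_m}$ for all $u\in(0,1)$, and likewise in the other arm. Fix $\ell$ and put $v=u_n(\xi_\ell)$. Under $P_\eta$, replace the $\ell$th coefficient by
$$u^{-\xi_\ell}\exp\{\eta\log_+(v/u)\}.$$
Take $|\eta|=c_1v^\rho$ with $c_1\le1$ small. Let $\eta$ be negative if $\ell=0$ and positive otherwise, which preserves the ordering of the indices.

The new coefficient is monotone, with index $\xi_\ell+\eta$ and constant $v^\eta$. By (9), $|\eta|\log(1/v)\to0$, so $v^\eta\to1$. The remainder in Assumption 3 vanishes for $u\le v$. For $u>v$ it equals
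$$|u^\eta-v^\eta|\le2|\eta|\log(u/v)\le(2c_1/\rho)\,u^\rho .$$
Hence, for small $c_1$ and large $n$, both laws belong to the neighborhoods in the theorem. For (b) this uses (6).

*Their distance.* Given $\mathbf x$, the conditional densities agree below the $(1-v)$-quantile, which does not depend on $\eta$. Above it, put $z=\log(v/U)$, which has subdensity $ve^{-z}$ on $(0,\infty)$. For $\theta$ between $0$ and $\eta$, the outcome under $P_\theta$ is $G=\sum_mG_m$, where
$$G_m=x_mv^{-\xi_m}e^{\xi_mz}\quad(m\ne\ell),\qquad G_\ell=x_\ell v^{-\xi_\ell}e^{(\xi_\ell+\theta)z}.$$
Its density is $f_\theta=ve^{-z}/\partial_zG$. Differentiating at a fixed outcome value gives
$$\partial_\theta\log f_\theta=\frac{\partial_\theta G}{\partial_zG}\Big(1+\frac{\partial_z^2G}{\partial_zG}\Big)-\frac{\partial_z\partial_\theta G}{\partial_zG}.$$
Since $\partial_zG\asymp\partial_z^2G\asymp G$ and $\partial_\theta G=zG_\ell$, this score is at most $C(1+z)G_\ell/G$ in absolute value.

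We have $G_\ell/G\le1$. If $\xi_m>\xi_\ell$, we also have $G_\ell/G\le G_\ell/G_m\le e^{|\eta|z}v^{\xi_m-\xi_\ell}/x_m$. Therefore
$$G_\ell/G\le Ce^{|\eta|z}\Big\{1+\sum_{m\ge1}x_mv^{-(\xi_m-\xi_\ell)_+}\Big\}^{-1}.$$
Integrate the squared score against $ve^{-z}\,dz\,\mu(d\mathbf x)$. For $|\eta|\le1/4$, the Fisher information of one observation is at most $CvJ(v;\xi_\ell)$.

Writing $\sqrt{f_\eta}-\sqrt{f_0}$ as an integral over $\theta$ and applying Cauchy–Schwarz bounds the squared Hellinger distance by
$$C\eta^2vJ(v;\xi_\ell)=Cc_1^2/n.$$
For small $c_1$, the laws of the two samples are thus within $1/2$ in total variation. By the two-point bound (Tsybakov, 2009, Theorem 2.2), every estimator misses by at least half the separation of the targets, with probability at least $1/4$ under one of the laws.

*The separation.* For (a), choose $\ell$ attaining the maximum in (1), with $\ell\ge1$ unless $\mathbf x=\mathbf o$. Then $\gamma(\mathbf x)$ changes by $|\eta|$.

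For (b), choose the arm and the coordinate that give the largest term of (7). The target changes by $x_\ell q_n^{-\xi_\ell}|(v/q_n)^\eta-1|$. By (6) and (9), $\log(v/q_n)\asymp\lambda_n$ and $|\eta|\lambda_n\le1$. The change is therefore at least $c\,r_n(\mathbf x)$. ∎

### S4 Proof of Theorem 2

The first lemma shows that the other coefficients cannot imitate a given one, however unequal their scales are.

**Lemma 1.** *There is $c>0$, depending only on the design, such that for all $\mathbf h\in(0,\infty)^d$, $\mathbf b\in\mathbb R^d$ and $\ell$,*
$$\int\Big(\frac{\mathbf b^\top\mathbf x}{\mathbf h^\top\mathbf x}\Big)^2d\mu\ \ge\ c\,b_\ell^2\int\frac{d\mu}{(h_\ell+\mathbf h^\top\mathbf x)^2}.$$

*Proof.* We may replace $\mu$ by $\nu$. If $X\in[0,1]$ is nondegenerate, then $E(a+bX)^2\ge cb^2$ for all $a$ and $b$. Hence, for $r,h>0$,
$$I:=E\Big(\frac{a+bX}{r+hX}\Big)^2\ge\frac{cb^2}{(r+h)^2}.\tag{10}$$
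Since $X/(r+hX)\le1/(r+h)$, it follows that
$$E\Big(\frac{a}{r+hX}\Big)^2\le2I+\frac{2b^2}{(r+h)^2}\le CI.\tag{11}$$
Apply (11) to one coordinate at a time, conditionally on the others. This deletes from the numerator every term $b_mx_m$ with $m\notin\{0,\ell\}$, at the cost of a constant factor. For $\ell=0$ the result follows. For $\ell\ge1$, apply (10) to the coordinate $x_\ell$, and note that $r+h_\ell\le\mathbf h^\top\mathbf x+h_\ell$. ∎

Write $\|\mathbf b\|_w^2=\int\{\mathbf b^\top\mathbf x/w(\mathbf x)\}^2d\mu$.

**Lemma 2.** *Let $u\le u_0/2$. Suppose that $w(\mathbf x)\ge\mathbf h^\top\mathbf x$ on $D$, that $|\beta_m(1-u)|\le Bh_m$ for all $m$, and that for some $M\ge4B$,*
$$|Q(1-tu\mid\mathbf x)-Q(1-u\mid\mathbf x)|\le M|t-1|\,w(\mathbf x)\qquad(\mathbf x\in D,\ |t-1|\le\tfrac12).\tag{12}$$
*Then, outside an event of probability $10M\sqrt d/(r\sqrt{nu})$, every minimizer in (4) based on $n$ observations satisfies $\|\widehat{\mathbf b}(u)-\boldsymbol\beta(1-u)\|_w\le r$.*

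*Proof.* Put $\boldsymbol\delta=\mathbf b-\boldsymbol\beta(1-u)$, $z=\mathbf X^\top\boldsymbol\delta/w(\mathbf X)$ and $e=\{Y(j)-Q(1-u\mid\mathbf X)\}/w(\mathbf X)$. For feasible $\mathbf b$ we have $|z|\le2B\le M/2$. Also, $e\ge0$ if $U<u$, and $e\le0$ if $U>u$. This gives the following form of Knight's (1998) identity:
$$L_u(e-z)-L_u(e)=-z(\mathbb I\{U<u\}-u)+\{\operatorname{sgn}(u-U)z-|e|\}_+ .$$
By (12), the last term is at least
$$\varphi(U,z)=\{\operatorname{sgn}(u-U)z-M|U/u-1|\}_+\,\mathbb I\{|U/u-1|\le\tfrac12\}.$$
Direct integration gives $E\varphi(U,z)=uz^2/(2M)$ for $|z|\le M/2$. Let
$$\Phi(\boldsymbol\delta)=\sum_{s:\,T_s=j}\big[-z_s(\mathbb I\{U_s<u\}-u)+\varphi(U_s,z_s)\big].$$
The function $\Phi$ is convex, vanishes at $\mathbf 0$, and is nonpositive at every minimizer in (4). On the feasible set, $E\Phi=nu\|\boldsymbol\delta\|_w^2/(2M)$.

Consider the supremum of $|\Phi-E\Phi|$ over $\|\boldsymbol\delta\|_w\le r$. By Cauchy–Schwarz in a $\|\cdot\|_w$-orthonormal basis, the linear part contributes at most $r\sqrt{dnu}$ in expectation. The map $\varphi(U,\cdot)$ is 1-Lipschitz and zero at zero, and it vanishes identically outside an event of probability $u$. Symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12) each cost a factor of 2, so its contribution is at most $4r\sqrt{dnu}$.

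If a minimizer has $\|\boldsymbol\delta\|_w>r$, convexity gives a feasible point of norm $r$ at which $\Phi\le0$. The supremum is then at least $nur^2/(2M)$. Markov's inequality completes the proof. ∎

**Lemma 3.** *Let $w$ be positive and affine on $D$, and let $3v\le u_0$. Suppose that $|Q(1-t\mid\mathbf x)|\le C_1w(\mathbf x)$ for $t\in[v/2,3v]$ and $\mathbf x\in D$. If $u$ is uniform on $[v,2v]$, then (12) fails with probability at most $CC_1/M$.*

*Proof.* At a vertex $\mathbf x$, the function $F(t)=Q(1-t\mid\mathbf x)/w(\mathbf x)$ is monotone on $[v/2,3v]$, with variation at most $2C_1$. Apply the weak-type Hardy–Littlewood inequality to the measure $|dF|$. It shows that the set of $u$ with $\sup_t|F(t)-F(u)|/|t-u|>M/(2v)$ has length at most $CC_1v/M$. Outside the union of these sets, (12) holds at all vertices. It then holds on $D$ by taking convex combinations. ∎

**Proof of Theorem 2.** All statements below are uniform over $\mathcal P$. Assumption 3 gives $|\beta_m(1-t)|\le2Kt^{-\xi_m}$. This verifies the box constraints and the hypothesis of Lemma 3 in both applications below.

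*Step 1.* Lemmas 2 and 3 show that each pilot coefficient has error
$$O_P\{v_*^{-K}(nv_*)^{-1/2}\}=O_P(n^{-1/4}).$$
By Assumption 3, both $u_*^{\xi_0}\beta_0$ and $u_*^{\xi_\ell}(\beta_0+\beta_\ell)$, evaluated at level $1-u_*$, lie in $[K^{-1}-o(1),\,2K+o(1)]$. Hence, with probability tending to one, $|\tilde\xi_\ell-\xi_\ell|\log n\le(4K+3)\log(3K)$ for all $\ell$. Equivalently,
$$K_1^{-1}\le u^{\xi_\ell-\tilde\xi_\ell}\le K_1\qquad(1/n\le u\le1).\tag{13}$$

*Step 2.* At $u=u_n(\xi_\ell)$, the empirical version of (2) with the true indices is an average of $[0,1]$-valued variables, and $nJ(u;\xi_\ell)=u^{-1-2\rho}\to\infty$. By Chebyshev's inequality it equals $J(u;\xi_\ell)\{1+o_P(1)\}$. By (13), substituting the pilot indices changes it by a bounded factor. The stability property gives $\tilde u_\ell\asymp u_n(\xi_\ell)$ with probability tending to one.

*Step 3.* Condition on the first half. Each of $t=u_\ell$ and $t=u_\ell/2$ is uniform on an interval of the form $[v,2v]$. Lemmas 2 and 3 give
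$$\|\widehat{\mathbf b}(t)-\boldsymbol\beta(1-t)\|_w=O_P\{(n\tilde u_\ell)^{-1/2}\}.$$
Lemma 1 and (13) give $\|\mathbf b\|_w^2\ge c(b_\ell/h_\ell)^2J(\tilde u_\ell;\xi_\ell)$ for every $\mathbf b$. Combining these bounds with (3) and Assumption 3 yields
$$t^{\xi_\ell}\,\hat b_\ell(t)=c_\ell+O_P\{\epsilon_n(\xi_\ell)\},\qquad t\in\{u_\ell,u_\ell/2\}.\tag{14}$$

*Step 4.* If both estimates exceed $h_\ell/B$, the left side of (14) is bounded away from zero. Taking the ratio then gives $\hat\xi_\ell-\xi_\ell=O_P\{\epsilon_n(\xi_\ell)\}$. When $c_\ell\ge K^{-1}$, this case occurs with probability tending to one, by (13), (14) and the choice of $B$. When $c_\ell<K^{-1}$, we have $\ell\ge1$ and $\xi_\ell=\xi_0$, so the fallback $\hat\xi_0$ obeys the same bound.

By (9), all these errors are $o_P(1/\log n)$. With probability tending to one, coordinates with $\xi_\ell<\gamma(\mathbf x)-1/\log n$ therefore do not attain the maximum in (5). The other coordinates with $x_\ell>0$ satisfy $\epsilon_n(\xi_\ell)\asymp\epsilon_n(\gamma(\mathbf x))$. This proves the first claim.

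Under (6),
$$q_n^{\xi_\ell}\hat\beta_\ell(p_n)=u_\ell^{\xi_\ell}\hat b_\ell(u_\ell)\,(u_\ell/q_n)^{\hat\xi_\ell-\xi_\ell}=c_\ell+O_P\{\lambda_n\epsilon_n(\xi_\ell)\}.$$
The true value is $q_n^{\xi_\ell}\beta_\ell(p_n)=c_\ell+O(q_n^\rho)$, and $q_n^\rho\le\epsilon_n(\xi_\ell)$ for large $n$. Summing over coordinates and arms proves the second claim. ∎

### S5 Proof of Theorem 3

Write $k=k_n$ and $X_s$ for the scalar confounder. Sums run over the $N=n/2+O_P(\sqrt n)$ treated units.

**Part (a).** Let $[\cdot]_0^1$ denote truncation to $[0,1]$. Then $P\{Y(1)>y\}=\int_0^1[1-yu^{\xi_1}+u^g]_0^1\,du$. Substituting $u=y^{-1/\xi_1}t$ and using dominated convergence gives
$$P\{Y(1)>y\}=y^{-1/\xi_1}\Big\{\frac{\xi_1}{1+\xi_1}+\frac{1+o(1)}{1+g}\,y^{-g/\xi_1}\Big\}.$$
This tail is second-order regularly varying with parameter $-g$. For such a tail, the Hill estimator based on an intermediate number $k'$ of $N$ observations has error
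$$\xi_1Z_N/\sqrt{k'}+\{b+o_P(1)\}(k'/N)^g,$$
where $Z_N$ is asymptotically standard normal and $b\ne0$ (de Haan and Peng, 1998). HM differs from this estimator with $k'=\lfloor Nk/n\rfloor$ by $O_P(k^{-1}+n^{-1/2})=o_P(k^{-1/2})$. In particular, it converges to $\xi_1$.

Pass to a subsequence on which $\sqrt k(k/n)^g$ converges in $[0,\infty]$. If the limit is finite, the error has exact order $k^{-1/2}$. Otherwise it has exact order $(k/n)^g$. In both cases the order is at least $n^{-g/(2g+1)}$.

**Part (b).** Let $\hat A+\hat Bx$ be the line fitted at level $1-v$, where $v=i/n$. Almost surely no three observations are collinear. The subgradient conditions therefore give
$$\Big|\sum_sX_s^r\big(\mathbb I\{Y_s>\hat A+\hat BX_s\}-v\big)\Big|\le2,\qquad r=0,1.\tag{15}$$

*Step 1: with probability tending to one, $1/2\le\hat A_i\le n^C$ for all $m_n\le i\le k$.*

Every minimizer is a convex combination of lines through two observations. With probability tending to one, $\max_s Y_s\le n^2$ and all spacings of the $X_s$ exceed $n^{-3}$. This gives the upper bound.

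Since $m_n$ exceeds a positive power of $n$, Chernoff's inequality shows that, with probability tending to one and simultaneously in $i$,
$$\#\{X_s\le2v\}>Nv+2,\qquad\#\{U_s\le v/10\}\le Nv/8,\qquad\textstyle\sum_sX_s\ge0.45N.$$
Suppose that $\hat A<1/2$. Every $Y_s$ exceeds 1, so (15) with $r=0$ forces the line to reach 1 on $[0,2v]$. Then $\hat B\ge1/(4v)$, and the line is at least $1/(20v)$ on $[1/4,1]$. Since $Y_s\le2U_s^{-\xi_1}$ and $\xi_1<1$, an exceedance with $X_s\ge1/4$ requires $U_s\le(40v)^{1/\xi_1}\le v/10$. The sum of $X_s$ over all exceedances is thus at most $(Nv+2)/4+Nv/8$. This contradicts (15) with $r=1$.

*Step 2: the exceedance probability of the fitted line.*

Fix $t\in(0,1]$ and take $i=\lceil tk\rceil$. Apply Lemma 2 with $h_0=h_1=v^{-\xi_1}$, $w\equiv2v^{-\xi_1}$ and $B=2$. Condition (12) holds with a constant $M$. With probability tending to one, all constrained minimizers are interior, so by convexity they are exactly the unconstrained minimizers. Consequently,
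$$v':=\hat B^{-1/\xi_1}=v\{1+O_P(k^{-1/2})\},\qquad a:=\hat A/\hat B=o_P(1).$$
Put $\delta=(v')^g$, so that $a/\delta=\hat A\,(v')^{\xi_0}$. At $x$, the probability of exceeding the line is $v'\bar f(x)$, where $\bar f=\min(f,1/v')$ and $f=f(x)$ solves
$$\delta(f^{-\xi_0}-1)+x(f^{-\xi_1}-1)=a-\delta .\tag{16}$$
The two terms on the left have the same sign, so $f-1$ has the sign of $\delta-a$. Let $I=\int_0^1(\bar f-1)\,dx$ and $\bar a=\max(a,\delta)$. We claim that
$$|I|\asymp\begin{cases}|a-\delta|\log(1/a),&a\ge\delta/2,\\ \delta(\delta/a)^{1/\xi_0-1}+\delta\log(1/\delta),&a<\delta/2,\end{cases}\qquad\int_0^1x|\bar f-1|\,dx=o_P(1)\,|I|.\tag{17}$$

For $x\ge2\bar a$, equation (16) gives $|f^{-\xi_1}-1|\le1/2$, and hence $|f-1|\asymp|a-\delta|/x$. This range contributes order $|a-\delta|\log(1/\bar a)$ to $|I|$, and $O(|a-\delta|)$ to the second integral. The remaining range contributes at most $2\bar a|I|$ to the second integral. This proves the second assertion.

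For the contribution of $x<2\bar a$ to $|I|$, there are three cases.

- If $a\ge2\delta$, then $|f-1|\le1$. The contribution is $O(|a-\delta|)$.
- If $\delta/2\le a<2\delta$, then $f^{-\xi_0}$ lies between $1$ and $a/\delta$. The contribution is again $O(|a-\delta|)$.
- If $a<\delta/2$, then (16) gives $\delta f^{-\xi_0}\le a+x$. It also gives $\delta f^{-\xi_0}\ge(a+x)/2$ unless $f\le2^{1/\xi_1}$. Thus $f\asymp\{\delta/(a+x)\}^{1/\xi_0}$. Since $\hat A\ge1/2$, this is $O(1/v')$, so $\bar f\asymp f$. As $\xi_0<1$, its integral over $[0,2\delta]$ has order $\delta(\delta/a)^{1/\xi_0-1}$. The subtracted term $2\delta$ is negligible next to $\delta\log(1/\delta)$.

This proves (17).

*Step 3: the score determines the order of the intercept.*

For a class of sets $E$ of finite VC dimension, with probability tending to one every sample count differs from $NP(E)$ by at most $C\{\sqrt{NP(E)\log n}+\log n\}$ (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). Apply this to differences of two half-planes intersected with $\{x>z\}$. Integrating over $z$ handles the weight $X_s$.

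The symmetric difference between the fitted exceedance set and $\{U<v\}$ has probability at most $|v'-v|+v'|I|$. The resulting deviation is therefore $o_P(\sqrt k+k|I|)$. Define
$$W_i=\sum_s(1-2X_s)(\mathbb I\{U_s<i/n\}-i/n).$$
Combine the two sums in (15) with weights $1$ and $-2$. Since $\int_0^1(1-2x)\,dx=0$, the term $v'-v$ drops out of the expectation, and (17) gives
$$Nv\,I\,\{1+o_P(1)\}=-W_i+o_P(\sqrt k).$$

By Lindeberg's theorem, the finite-dimensional laws of $W_{\lceil tk\rceil}/\sqrt{k/6}$ converge to those of $W(t)$. Hence $\sqrt k|I|$ is bounded away from zero and infinity in probability, and $I$ has the sign of $-W_i$ with probability tending to one. Also, $\sqrt k\,\delta=n^{-\sigma+o_P(1)}$, so $\delta\log(1/\delta)=o_P(k^{-1/2})$.

Now solve (17). If $W_i>0$, then $a>\delta$ and $a/\delta=n^{\sigma+o_P(1)}$. If $W_i<0$, then $a<\delta/2$ and $a/\delta=n^{-\sigma\xi_0/(1-\xi_0)+o_P(1)}$. Applying this at $t$ and at $1$ yields
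$$\frac{\log(\hat A_{\lceil tk\rceil}/\hat A_k)}{\log n}=\frac{\sigma}{1-\xi_0}\big(\mathbb I\{W_{\lceil tk\rceil}>0\}-\mathbb I\{W_k>0\}\big)+o_P(1).$$

*Step 4: averaging over levels.*

On the event of Step 1, the left side is bounded uniformly over the levels used by HC. Since $m_n/k\to0$ and $C_n\sim k$, bounded convergence allows us to integrate the last display over $t$. The moments of the resulting bounded integral are integrals of finite-dimensional orthant probabilities. They therefore converge to the moments of the stated limit, which proves convergence in distribution. The limit is symmetric. It is almost surely nonzero, because Brownian motion spends positive time on each side of zero.

**Part (c).** Step 1 and part (a) show that the extrapolated treated quantile is at least
$$\tfrac12(nq_n)^{-\xi_1+o_P(1)}\ge q_n^{-(1-1/\omega)\xi_1+o_P(1)}.$$
In the control arm, Lemma 2, applied as in Step 2, shows that the intercept is $(n/k)^\zeta\{1+o_P(1)\}$. The marginal tail of $Y(0)$ is eventually exactly Pareto, so $\hat\gamma_0^{\rm HM}\to\zeta$ in probability. The extrapolated control quantile is thus $q_n^{-\zeta+o_P(1)}$. Since $(1-1/\omega)\xi_1>\zeta$ and $\Delta(p_n\mid\mathbf o)\sim-q_n^{-\zeta}$, the claim follows. ∎
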